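# How Many Strata Does Causal Inference Need? Minimax Rates for Direct Comparison in Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

A stratified analysis reports an observational study as a table of $K$ groups, each with the plain difference between its treated and control means. The facilitating score prescribes groups in which both the propensity and the treatment effect are nearly constant. We determine how accurate any such table can be, assuming only ignorability, overlap and bounded outcomes. Suppose that the score is given, that $n$ pilot observations are available for choosing the strata, and that membership may be randomized. The minimax error is of order $K^{-2}$ for the average causal effect (ACE), $K^{-2}+\{K(n+K)\}^{-1/2}$ for the stratum effects, and $K^{-2/3}+\{K(n+K)\}^{-1/4}$ for individual causal effects (ICE). Errors in the score enter additively, and all bounds match up to constants. Thus strata built from the score alone cannot beat $K^{-1}$ and $K^{-1/2}$ at the last two levels, while a pilot sample improves both exponents without any outcome model. The optimal strata cancel confounding instead of suppressing it, and a linear program finds them. The quadratic rate is special to a single contrast: it fails by a power of $K$ as soon as two variables must be balanced.

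**Keywords:** causal inference, confounding, facilitating score, interaction, minimax rate, observational study, subclassification

## 1. Introduction

Stratification is among the oldest ways of adjusting for covariates, and its output is the easiest to inspect. Its weakness is that finitely many strata leave some confounding behind. Cochran (1968) computed the remainder for linear regressions and several covariate distributions. His finding that five subclasses remove about 90% of the bias was carried over to the propensity score by Rosenbaum and Rubin (1983, 1984). Lunceford and Davidian (2004) asked how the number of strata should grow with the study size $N$. Wang and Zhou (2016) showed that $K/\sqrt N\to\infty$ suffices for root-$N$ consistency, which corresponds to a bias bound of order $1/K$. Myers and Louis (2007) considered the placement of cutpoints.

Su et al. (2012) asked more of a stratification. Their strata are to support inference for the population, for subpopulations and for individuals, following the hierarchy of Holland and Rubin (1988). They introduced the weak facilitating score, on whose level sets both the propensity and the effect are constant, and showed that the baseline response need not be part of it. Their causal inference tree approximates such a score by a step function. Later tree methods include those of Athey and Imbens (2016) and Ter-Minassian et al. (2024). Su et al. also pointed out three difficulties. The number of strata lacks a principled choice, it grows quickly with the dimension of the score, and their consistency theorem needs cells whose diameters vanish.

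Behind these difficulties lies one question. How accurate can $K$ direct comparisons be, if the strata are chosen as well as possible? We answer it at all three levels, including the cost of learning the strata. The answer shows that approximating the facilitating score is not the best use of $K$ strata. For individual effects to accuracy $\varepsilon$, strata built from that score must number $\varepsilon^{-2}$ in the worst case. The true requirement is $\varepsilon^{-3/2}$. For stratum effects the corresponding numbers are $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$.

The improvement is possible because confounding bias is a conditional covariance, which can vanish when neither variable is constant. This observation underlies the deconfounding scores of D'Amour and Franks (2021), the closest idea to ours. Hahn and Herren (2022) compare the variances of stratifications that are already valid. Prognostic scores (Hansen, 2008) and pilot designs (Aikens et al., 2021) use outcomes to make strata more homogeneous. To our knowledge, no earlier work gives the minimax error for a budget of strata. The main obstacle is that the response surfaces are arbitrary, so they cannot be estimated at any uniform rate.

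Section 2 states the minimax theorem, and Section 3 gives the constructions. Section 4 treats several outcomes and nominal treatments. Section 5 discusses limitations. Proofs are in the appendices.

## 2. The Limits of Stratification

We first fix the framework and then state the main result.

### 2.1 Causal Inference by Direct Comparison

Let $X$ take values in any measurable space, let $T\in\{0,1\}$ be the treatment, and let $Y_0,Y_1\in[0,1]$ be the potential outcomes, with $Y=Y_T$. Write
$$e(X)=P(T=1\mid X),\qquad \mu_t(X)=E(Y_t\mid X),\qquad \tau=\mu_1-\mu_0 .$$
We assume that $T\perp\!\!\!\perp (Y_0,Y_1)\mid X$ and that $\eta\le e\le1-\eta$ for a fixed $\eta\in(0,1/3]$. The function $\tau$ is the ICE, and $(e,\tau)$ is the coarsest weak facilitating score.

**Definition 1** *A $K$-stratification is a vector $w=(w_1,\dots,w_K)$ of nonnegative functions of $X$ with sum one. A unit is placed in stratum $S=k$ with probability $w_k(X)$, independently of $(T,Y_0,Y_1)$ given $X$.*

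Trees and all other partitions are special cases. Empty strata are ignored. Put $p_k=P(S=k)$, $\bar e_k=E(e\mid S=k)$ and $\bar\tau_k=E(\tau\mid S=k)$. The direct comparison and its bias are
$$\Delta_k=E(Y\mid T=1,S=k)-E(Y\mid T=0,S=k),\qquad b_k=\Delta_k-\bar\tau_k .$$
The errors at the three levels are
$$D_{\rm pop}=\Big|\sum_kp_kb_k\Big|,\qquad D_{\rm sub}=\sum_kp_k|b_k|,\qquad D_{\rm ind}=E|\Delta_S-\tau(X)| .$$
The interaction left within strata is $H=E|\tau(X)-\bar\tau_S|$. Jensen's and the triangle inequalities give
$$\tfrac13(D_{\rm sub}+H)\le D_{\rm ind}\le D_{\rm sub}+H. \tag{1}$$

For $z=(z_0,z_1)$ let $m_z(c)=(1-c)z_1+cz_0$, and write $\mu=(\mu_0,\mu_1)$. By ignorability,
$$b_k=\frac{{\rm cov}(e,\mu_1\mid S=k)}{\bar e_k}+\frac{{\rm cov}(e,\mu_0\mid S=k)}{1-\bar e_k},$$
or equivalently
$$\bar e_k(1-\bar e_k)\,p_kb_k=E\{w_k\,(e-\bar e_k)\,m_\mu(\bar e_k)\}. \tag{2}$$

### 2.2 Minimax Rates

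The analyst holds a working facilitating score $(\hat e,\hat\tau)$, obtained from any source and treated as fixed.

**Definition 2** *A design is a possibly randomized rule that chooses a $K$-stratification from $(\hat e,\hat\tau)$, the law of $X$, and $n\ge0$ independent pilot observations of $(X,T,Y)$. For an error $D$, let $R(D)=\inf\sup E(D)$. The infimum is over designs. The supremum is over all laws as above and all working scores satisfying*
$$\eta\le\hat e\le1-\eta,\qquad |\hat\tau|\le1,\qquad E|e-\hat e|\le\delta_e,\qquad E|\tau-\hat\tau|\le\delta_\tau .$$

**Theorem 3** *Let $K\ge1$, $n\ge0$ and $\delta_e,\delta_\tau\in[0,1/6]$, and put $\rho=\{K(n+K)\}^{-1/2}$. Up to factors depending only on $\eta$,*
$$
\begin{aligned}
R(D_{\rm pop})&\asymp K^{-2}+\delta_e,\\
R(D_{\rm sub})&\asymp K^{-2}+\rho+\delta_e,\\
R(D_{\rm ind})&\asymp K^{-2/3}+\rho^{1/2}+\delta_e+\delta_\tau .
\end{aligned}
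$$
*More generally, uniformly in $\lambda\in[0,1]$,*
$$R(D_{\rm sub}+\lambda H)\asymp K^{-2}+\rho+(\lambda/K)^{2/3}+(\lambda\rho)^{1/2}+\delta_e+\lambda\delta_\tau. \tag{3}$$
*The design attaining (3) does not use the law of $X$.*

The proof is in Appendix C. Formula (3) describes how confounding and interaction compete for the same strata. With an exact score, the theorem reads as follows.

| Level | Score alone ($n=0$) | Best possible | Pilot size needed |
|---|---|---|---|
| Population | $K^{-2}$ | $K^{-2}$ | none |
| Subpopulation | $K^{-1}$ | $K^{-2}$ | $K^{3}$ |
| Individual | $K^{-1/2}$ | $K^{-2/3}$ | $K^{5/3}$ |

Proposition 4 of Su et al. (2012) shows that the baseline response is irrelevant on exact level sets of the score. With finitely many strata, ignoring it costs a power of $K$. The pilot that recovers this loss is a vanishing fraction of a large study.

**Corollary 4** *Let $\delta_e=\delta_\tau=0$. Compute differences of sample means $\hat\Delta_k$ from $N$ further observations, taking an empty mean to be zero. There are designs with*
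$$E\sum_kp_k|\hat\Delta_k-\bar\tau_k|=O(N^{-2/5})\qquad\text{and}\qquad E|\hat\Delta_S-\tau(X)|=O(N^{-2/7}),$$
*which use pilots of order $N^{3/5}$ and $N^{5/7}$, respectively.*

The same calculation with the score alone gives $N^{-1/3}$ and $N^{-1/4}$.

## 3. Constructing Unconfounded Strata

We begin with a tree that shows the mechanism when the law is known. We then give the two designs behind Theorem 3.

### 3.1 Peeling Trees

Define two scores $v_\pm=m_\mu(e)\pm2e$. A stratum on which $v_+$ is nearly constant cannot have a large positive bias. One on which $v_-$ is nearly constant cannot have a large negative bias. Hence, if a node has positive bias, some threshold on $v_+$ removes a nearly unbiased slice that is not too thin. Negative bias is handled with $v_-$. The resulting tree has the peeling form used by Friedman and Fisher (1999) for another purpose.

**Proposition 5** *For every law and every $K$, there is a tree with at most $K$ leaves, splitting on $v_+$ and $v_-$ with ties broken at random, in which every leaf satisfies $|b_k|\le 9/\{4\eta(1-\eta)K^2\}$.*

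Cutting first on $\tau$ into about $K^{2/3}$ intervals and then peeling each into about $K^{1/3}$ leaves gives $|\Delta_S-\tau(X)|=O(K^{-2/3})$ almost surely. These trees depend on the unknown $\mu$, so they are not designs.

### 3.2 Randomized Rounding for the ACE

Ordinary subclassification cannot attain $K^{-2}$ with cutpoints fixed in advance. If $e$ is uniform on $[1/3,2/3]$ and $\mu_0=\mu_1$ indicates the upper half of each subclass, then $D_{\rm pop}\ge1/(6K)$.

The remedy is to round the propensity at random, as in dual quantization (Pagès and Wilbertz, 2012), on a particular grid. Let
$$F(a,b)=\frac{E\big[(\hat e-a)(b-\hat e)\,1\{a<\hat e<b\}\big]}{b-a}.$$
Start from $c_0=\eta$. If $F(c_k,1-\eta)\le K^{-2}$, set $c_{k+1}=1-\eta$ and stop. Otherwise choose $c_{k+1}\in(c_k,1-\eta)$ with $F(c_k,c_{k+1})=K^{-2}$, which is possible by continuity. A unit with $\hat e\in[c_k,c_{k+1}]$ joins stratum $k$ or $k+1$, with probabilities chosen so that $E(c_S\mid X)=\hat e$.

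**Proposition 6** *For $K\ge4$, this design has at most $K$ strata. For every outcome in $[0,1]$ it satisfies $D_{\rm pop}\le 2\eta^{-3}K^{-2}+2\eta^{-2}\delta_e$.*

Both propositions are proved in Appendix A. Together with the lower bound of Theorem 3, Proposition 6 answers the question of Lunceford and Davidian for a known propensity and freely chosen strata. The worst-case bias can be made $o(N^{-1/2})$ if and only if $K/N^{1/4}\to\infty$.

### 3.3 Regrouping with a Pilot Sample

Rounding lets biases cancel between strata. To cancel them within each stratum, we let a stratum borrow a few units with distant propensities.

We describe the method for a general pair $(U,Z)\in[0,1)\times[0,1]^r$ with law $Q$. Let $Q_n$ be the empirical law, with $Q_0=0$. In the application, $U=\hat e(X)$ and $Z$ consists of weighted outcomes. Each stratum has a center $c_k\in[-1,2]$ and a class $\mathcal F_{c_k}$ of affine test functions. There are two cases:

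- **Case I.** $\mathcal F_c=\{z\mapsto\beta+\langle\gamma,z\rangle:\ |\beta|\le1,\ \|\gamma\|\le1\}$.
- **Case II.** Here $r=2$ and $\mathcal F_c=\{z\mapsto\beta+\gamma\, m_z(c):\ |\beta|\le1,\ |\gamma|\le1\}$.

Case II is suggested by (2). The objective is
$$\Phi_Q(w)=\sum_k\max_{f\in\mathcal F_{c_k}}\int w_k(u)(u-c_k)f(z)\,dQ .$$
For an interval $I$, let $d(I,c)=\sup_{u\in I}|u-c|$. Let $\|g\|_I$ be the supremum of $|g|$ on $I$ plus the total variation of $g$ on $I$.

**Algorithm 1** Regrouping

1. Divide $[0,1)$ into $L$ equal intervals, said to have level 0.
2. While an interval of level $s$ has $Q_n$-mass above $2^s/L$, divide it into four equal intervals of level $s+1$. Call the final intervals bins.
3. For each bin $[x,x+\ell)$, create two strata with centers $x-\ell$ and $x+2\ell$.
4. Call $w$ admissible if every bin $I$, of length $\ell$, satisfies
$$\sum_kd(I,c_k)\,\|w_k\|_I\le115\,\ell. \tag{4}$$
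5. Return an admissible $\hat w$ that minimizes $\Phi_{Q_n}$.

Step 5 is a finite linear program in the values $w_k(U_i)$. Indeed, sampling $w$ at these points and extending it as a step function on each bin cannot increase the left side of (4). A bin with no observations is assigned to its own left center.

**Theorem 7** *Algorithm 1 returns at most $14L$ strata, and for every $Q$,*
$$E\,\Phi_Q(\hat w)\le C\big[L^{-\kappa}+\{L(n+L)\}^{-1/2}\big].$$
*Here $\kappa=(r+3)/(r+1)$ in Case I, $\kappa=2$ in Case II, and $C$ depends only on $r$.*

The proof is in Appendix B. Constraint (4) is tight enough to prevent overfitting. The main work is to show that it still leaves room to cancel the bias.

The objective is a form of multicalibration error (Hébert-Johnson et al., 2018). The use of a minimax argument in calibration goes back to Hart (see Foster and Vohra, 1998). General multicalibration bounds have a discretization term of order $1/L$ (Collina et al., 2026). Theorem 7 improves that term for finite-dimensional tests in the present setting, where $U$ is observed.

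## 4. Extension to Several Outcomes and Nominal Treatments

One may want the same strata to balance $r$ variables $Z=z(X)\in[0,1]^r$, such as covariates or the baseline means of several outcomes. Define
$$B_r(K)=\sup\ \inf_w\ \sum_kp_k\big\|E(Z\mid T=1,S=k)-E(Z\mid T=0,S=k)\big\|,$$
where the supremum is over laws and functions $z$.

**Theorem 8** *With positive constants depending only on $r$ and $\eta$,*
$$c\,K^{-1-\alpha_r}\le B_r(K)\le C\,K^{-1-2/(r+1)} .$$
*One may take $\alpha_1=1$, and $\alpha_r=\log49/\log50<1$ for every $r\ge2$. For $r\ge3$ one may also take $\alpha_r=\log100/\log(r-1)$.*

Thus $1/K$ can be beaten by a power for every fixed $r$, but the power tends to zero as $r$ grows. The rate $K^{-2}$ holds only for $r=1$. Taking $Z=(\mu_0,\mu_1)$ gives a surprising consequence. The two arm means cannot both be deconfounded at rate $K^{-2}$, although their difference can.

The example for $r=2$ is an explicit rough vertical curve in the Heisenberg group. Curves of this kind with anomalous dimension are studied by Antonelli and Young (2024). Threshold patterns also drive the lower bounds of Collina et al. (2026).

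Now let $T\in\{0,\dots,q\}$ be ignorable, with all propensities at least $\eta$. Let $\tau_t=\mu_t-\mu_0$, and let $\Delta_{tk}$ compare arms $t$ and 0 in stratum $k$. The generalized facilitating score has dimension $2q$, so a grid on it uses $\varepsilon^{-2q}$ strata for accuracy $\varepsilon$. In fact the $q$ propensity coordinates together cost less than one dimension.

**Corollary 9** *For every law and every $\varepsilon\in(0,1)$, some stratification with at most $C\varepsilon^{-q-(q+1)/(q+3)}$ strata satisfies $\sum_tE|\Delta_{tS}-\tau_t(X)|\le\varepsilon$. The constant depends only on $q$ and $\eta$.*

Both results are proved in Appendix D.

## 5. Discussion

Constant propensity makes a direct comparison valid, but it is an expensive way to do so. Allowing confounding to cancel within a stratum replaces the number of strata spent on it by the square root of that number. Such strata can be learned even when the response surfaces cannot.

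The results have several limits. They concern direct comparisons, so estimators that weight or regress within strata are not subject to the lower bounds. The learned strata have randomized membership and are not boxes in the original covariates. The constants in Algorithm 1 have not been optimized, and we make no claim about its performance with five or ten strata. We do not analyze the greedy splitting rule of Su et al. (2012). Finally, Theorem 8 leaves the exact exponent open for $r\ge2$. For $r=2$ it lies between $5/3$ and $1.995$.

## Appendix A. Proofs of Propositions 5 and 6.

**Proposition 5.** For an event $A$ of positive probability, viewed as a stratum, put $\beta(A)=\bar e(1-\bar e)\,b$. Write $m=m_\mu(e)$. Since $m_\mu(\bar e)=m+(e-\bar e)\tau$, equation (2) gives
$$\beta(A)={\rm cov}(e,m\mid A)+E\{(e-\bar e)^2\tau\mid A\}. \tag{5}$$
As $|\tau|\le1$, this lies between ${\rm cov}(e,m-e\mid A)$ and ${\rm cov}(e,m+e\mid A)$. Polarization then yields
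$$-\tfrac14{\rm var}(v_-\mid A)\le\beta(A)\le\tfrac14{\rm var}(v_+\mid A).$$

Put $h=6/K$ and start with the whole population as the current node $A$. Stop if $|\beta(A)|\le h^2/16$.

Suppose that $\beta(A)>h^2/16$. Let $A_0$ be the part of $A$ where $v_+$ is within $h$ of its essential infimum on $A$. Then $\beta(A_0)\le h^2/16$. Enlarge $A_0$ to $A$ in increasing order of $v_+$, breaking ties by an independent uniform variable. Along this path $\beta$ is continuous, so some proper subset has $\beta=h^2/16$. Make that subset a leaf and continue with the rest. If $\beta(A)<-h^2/16$, proceed symmetrically with $v_-$.

Each step shortens the essential range of $v_+$ or $v_-$ by at least $h$. The two ranges initially have total length below 6, so there are fewer than $K$ steps. Every leaf has $|\beta|\le h^2/16=9/(4K^2)$. ∎

**Proposition 6.** Every grid interval but the last satisfies
$$4K^{-2}\le(c_{k+1}-c_k)\,P(c_k<\hat e<c_{k+1}).$$
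By the Cauchy–Schwarz inequality there are at most $K/2$ such intervals. Hence there are at most $K/2+2\le K$ strata.

The rounding probabilities give
$$E\{w_k(\hat e-c_k)\}=F(c_k,c_{k+1})-F(c_{k-1},c_k),$$
with missing terms read as zero. These quantities have absolute sum at most $2K^{-2}$. Therefore
$$\sum_kp_k|\bar e_k-c_k|\le2K^{-2}+\delta_e .$$
Also $E(c_S-\hat e)^2=\sum_k(c_{k+1}-c_k)F(c_k,c_{k+1})\le K^{-2}$.

Let $\varphi_X(c)=e\mu_1/c-(1-e)\mu_0/(1-c)-\tau$. Then $\sum_kp_kb_k=E\varphi_X(\bar e_S)$ and $\varphi_X(e)=0$. On $[\eta,1-\eta]$ we have $|\varphi_X'|\le\eta^{-2}$ and $|\varphi_X''|\le2\eta^{-3}$. We change the argument of $\varphi_X$ in three steps:

- Replacing $\bar e_S$ by $c_S$ costs at most $\eta^{-2}(2K^{-2}+\delta_e)$.
- Replacing $c_S$ by $\hat e$ costs at most $\eta^{-3}K^{-2}$, because $E(c_S\mid X)=\hat e$.
- Replacing $\hat e$ by $e$ costs at most $\eta^{-2}\delta_e$.

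Adding these bounds proves the claim. ∎

## Appendix B. Proof of Theorem 7.

The following geometric lemma will bound the dual of the linear program.

**Lemma 10** *Let $c_1^-<c_1^+<\dots<c_N^-<c_N^+$ lie in $[-1,2]$. Let $z_j\in[0,1]^r$, $g_j>0$ and $f_j^\pm\in\mathcal F_{c_j^\pm}$. Suppose that*
$$f_j^-(z_j)\ge g_j,\qquad f_j^+(z_j)\le-g_j\qquad\text{for all }j,$$
$$f_j^-(z_i)\le g_i/4,\qquad f_i^+(z_j)\ge-g_j/4\qquad\text{for all }i<j .$$
*Then $\sum_jg_j\le CN^{2-\kappa}$.*

**Proof** The $g_j$ are bounded by a constant, since the tests are. For $i<j$,
$$f_j^-(z_j)-f_j^-(z_i)\ge g_j-g_i/4,\qquad f_i^+(z_j)-f_i^+(z_i)\ge g_i-g_j/4. \tag{6}$$
For a power of two $t$, call $\{j:t<g_j\le2t\}$ the class of $t$. Within a class, both right sides of (6) are at least $t/2$.

*Case II.* Let $\gamma_j^\pm$ be the coefficient $\gamma$ of $f_j^\pm$, and write $m_j=m_{z_j}$. Each $m_j$ is a line with slope $s_j\in[-1,1]$. The left sides of (6) equal
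$$\gamma_j^-\,(m_j-m_i)(c_j^-)\qquad\text{and}\qquad\gamma_i^+\,(m_j-m_i)(c_i^+).$$
Split the indices into four groups by the signs of $(\gamma_j^-,\gamma_j^+)$, and consider one group. Changing the signs of all lines and coefficients if necessary, we may assume that $\gamma_j^-\ge0$ throughout it.

Suppose first that $\gamma_j^+\ge0$ throughout the group. Put $x_j=(c_j^-+c_j^+)/2$ and $\phi_j=m_j(x_j)+x_j$. The slope bound gives
$$\phi_j-\phi_i\ge(m_j-m_i)(c)\qquad\text{for all }c\in[x_i,x_j].$$
Use the first inequality of (6) if $g_j\ge g_i$, and the second otherwise. In either case $\phi_j-\phi_i\ge\frac34\max(g_i,g_j)$. The $\phi_j$ are bounded, so summing over consecutive members of the group gives $\sum g_j\le C$.

Suppose next that $\gamma_j^+\le0$ throughout the group. For $i<j$ in the class of $t$, the line $m_j-m_i$ is at least $t/2$ at $c_j^-$ and at most $-t/2$ at $c_i^+$. Thus
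$$(s_j-s_i)(c_j^--c_i^+)\ge t .$$
Take square roots, sum over consecutive members and apply the Cauchy–Schwarz inequality. The class has at most $1+\sqrt{6/t}$ members in the group. Summing $2t(1+\sqrt{6/t})$ over the classes again gives a constant.

*Case I.* For $r=1$, apply Case II with both coordinates equal. Let $r\ge2$ and fix the class of $t$. By (6), each member $j$ after the first has a unit vector $\nu_j$ such that $\langle\nu_j,z_j-z_i\rangle\ge t/2$ for all earlier members $i$. The cap
$$\{y:\ \|y-z_j\|\le1,\ \langle\nu_j,y-z_j\rangle>1-t/2\}$$
therefore misses the unit ball around every earlier $z_i$. (Enlarging by a unit ball in this way is a device of Dudley, 1974.) The caps are disjoint, lie in a bounded set, and have volume at least $ct^{(r+1)/2}$. Hence
$$\sum_jg_j\le\sum_t2t\min\{N,Ct^{-(r+1)/2}\}\le CN^{(r-1)/(r+1)}=CN^{2-\kappa}.\qquad∎$$

We now prove the theorem.

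**Step 1: the number of strata.** At most $L2^{-s}$ intervals of level $s$ are divided, and each division adds three intervals. So there are at most $7L$ bins and $14L$ strata. A bin $I$ of level $s$ has length $\ell=4^{-s}/L$ and satisfies
$$\ell\,Q_n(I)\le2^{-s}L^{-2}. \tag{7}$$

**Step 2: duality.** We claim that
$$\Phi_{Q_n}(\hat w)\le CL^{-\kappa}. \tag{8}$$
The admissible arrays $(w_k(U_i))$ and the test classes are compact convex sets of finite dimension. By the minimax theorem, it suffices to fix tests $f_k\in\mathcal F_{c_k}$ and find an admissible $w$ whose cost
$$\sum_k\int w_k(u)(u-c_k)f_k(z)\,dQ_n$$
is at most $CL^{-\kappa}$. Both the cost and the constraint separate over bins. Call a bin *bad* if every admissible assignment on it has positive cost. Only bad bins need attention.

**Step 3: a local assignment.** Fix a bad bin $I=[x,x+\ell)$. Let $c^-=x-\ell$ and $c^+=x+2\ell$ be its centers, with tests $f^-$ and $f^+$. Define
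$$G=\min_{\theta\in[0,1]}\ \max_{J}\ \int_{u\in J}\{\theta f^--(1-\theta)f^+\}\,dQ_n,$$
where $J$ ranges over subintervals of $I$, including the empty one. Only finitely many $J$ are distinct on the sample. The minimax theorem therefore supplies a convex combination $\chi$ of indicators of subintervals such that
$$\int\chi f^-\,dQ_n\ge G,\qquad \int\chi f^+\,dQ_n\le-G. \tag{9}$$

Fix a minimizing $\theta$, and let $\sigma(J)$ be the integral in the definition of $G$. Then $\sigma$ is a signed measure on $I$, and $\sigma(J)\le G$ for every subinterval. Put
$$\psi(u)=\Big(\frac{\theta}{u-c^-}+\frac{1-\theta}{c^+-u}\Big)^{-1},\qquad w^-=\frac{\theta\psi}{u-c^-},\qquad w^+=\frac{(1-\theta)\psi}{c^+-u}.$$
The weights $w^\pm$ are monotone and sum to one, so they satisfy (4). Their cost is $\int\psi\,d\sigma$.

We have $\ell\le\psi\le2\ell$. The upper level sets of $\psi$ are intervals, because $1/\psi$ is convex. Integrating over levels gives
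$$0<\int\psi\,d\sigma\le\ell\sigma(I)+\ell G\le2\ell G. \tag{10}$$
In particular $G>0$ and $\sigma(I)>-G$. The complement in $I$ of a subinterval $J$ consists of at most two intervals, so
$$\sigma(J)\ge\sigma(I)-2G\ge-3G. \tag{11}$$

**Step 4: a distant assignment.** Let $c_k$ be any center at distance at least $32\ell$ from $I$. Let $\epsilon$ be the sign of $u-c_k$ on $I$, and let $J\subset I$ be an interval. Send the fraction
$$\zeta(u)=\frac{32\ell\,1_J(u)}{|u-c_k|}\le1$$
to stratum $k$, and give the weights $(1-\zeta)w^\pm$ to the two local strata.

This assignment is admissible. Each local weight has norm at most 4, so together they contribute at most $16\ell$ to (4). Since $\|\zeta\|_I\le3\sup\zeta$, the distant weight contributes at most $99\ell$.

The upper level sets of $\zeta$ are also intervals. Integrating (11) over the levels of both $\zeta$ and $\psi$ gives $\int\zeta\psi\,d\sigma\ge-6\ell G$. The new cost is therefore
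$$\int\psi\,d\sigma-\int\zeta\psi\,d\sigma+32\ell\epsilon\int_Jf_k\,dQ_n\ \le\ 8\ell G+32\ell\epsilon\int_Jf_k\,dQ_n .$$
It is positive because the bin is bad. Averaging over the intervals that form $\chi$, we obtain
$$\epsilon\int\chi f_k\,dQ_n\ge-G/4. \tag{12}$$

**Step 5: summing over bad bins.** For a bad bin put
$$q_I=\int\chi\,dQ_n,\qquad z_I=q_I^{-1}\int\chi z\,dQ_n,\qquad g_I=G/q_I .$$
Here $0<q_I\le Q_n(I)$, by (9). By (7) and (10), a bad bin of level $s$ has an assignment of cost at most $2^{1-s}L^{-2}g_I$.

Group the bad bins $[i\ell,(i+1)\ell)$ of level $s$ according to $i$ modulo 34. Within a group, the centers of each bin are at distance at least $32\ell$ from every other bin. Since the tests are affine, (9) and (12) give the hypotheses of Lemma 10 for that group. The total cost is therefore at most
$$\sum_{s\ge0}34\cdot2^{1-s}L^{-2}\,C(7L)^{2-\kappa},$$
which proves (8).

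**Step 6: from the sample to the population.** For a finite signed measure $\omega$ on a bin $I$, the Jordan decomposition of a function $g$ gives
$$\Big|\int g\,d\omega\Big|\le\|g\|_I\,\sup_{J\subset I}|\omega(J)|,$$
where $J$ ranges over intervals. Also $\|w_k(u)(u-c_k)\|_I\le3d(I,c_k)\|w_k\|_I$, because $\ell\le2d(I,c_k)$.

Let $\xi$ range over the constant 1 and the coordinates of $z$. By (4), every admissible $w$ satisfies
$$|\Phi_Q(w)-\Phi_{Q_n}(w)|\le\frac CL\sum_\xi\sum_I\sup_{J\subset I}\Big|\int_{u\in J}\xi\,d(Q_n-Q)\Big|\le\frac{2C}L\sum_\xi\sup_B\Big|\int_{u\in B}\xi\,d(Q_n-Q)\Big| .$$
Here $B$ ranges over unions of at most $7L$ intervals, a class that does not depend on the data.

For $n\ge1$ and a class of sets with Vapnik–Chervonenkis dimension $V$, one has $E\sup|Q_n-Q|\le C\sqrt{V/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Apply this to the sets $\{u\in B,\ \xi>t\}$, which have $V\le14L$ for each fixed $t$, and integrate over $t\in[0,1]$. Together with (8), this yields
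$$E\,\Phi_Q(\hat w)\le CL^{-\kappa}+C(Ln)^{-1/2}.$$
Finally, (4) implies $\sum_kw_k(u)|u-c_k|\le115/L$. Hence $\Phi_Q(\hat w)\le C/L$ for every $n\ge0$. The smaller of the two bounds proves the theorem. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4.

By (1), it suffices to prove the population rate and (3).

**Upper bounds.** Proposition 6 gives the population bound. For $K<4$ one stratum suffices, since all errors are bounded.

Next take $\lambda=0$. Apply Algorithm 1 in Case II with $L=\lfloor K/14\rfloor$, using one stratum if $K<14$. The inputs are
$$U=\hat e(X),\qquad Z_1=\frac{\eta TY}{\hat e(X)},\qquad Z_0=\frac{\eta(1-T)Y}{1-\hat e(X)} .$$
The map $c\mapsto(e-c)m_\mu(c)$ is 4-Lipschitz on $[-1,2]$, and $p_k(\bar e_k-c_k)=E\{w_k(e-c_k)\}$. So (2) gives
$$\eta^2p_k|b_k|\le|E\{w_k(e-c_k)m_\mu(c_k)\}|+4|E\{w_k(e-c_k)\}| .$$
Moreover $|E(Z_t\mid X)-\eta\mu_t|\le|e-\hat e|$. Replacing $e$ by $U$ and $\mu$ by $Z/\eta$ shows that $D_{\rm sub}\le C\{\Phi_Q(w)+E|e-\hat e|\}$. Theorem 7 now gives
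$$E\,D_{\rm sub}\le C(K^{-2}+\rho+E|e-\hat e|). \tag{13}$$

For general $\lambda$, cut the range $[-1,1]$ of $\hat\tau$ into $J\le K$ equal intervals. Apply the preceding design separately in each, with $K'=\lfloor K/J\rfloor\ge K/(2J)$ strata. Then $H\le2/J+2\delta_\tau$.

An interval of probability $q_j>0$ receives a binomial number $n_j$ of pilot observations, and $E(n_j+1)^{-1}\le\{(n+1)q_j\}^{-1}$. Therefore
$$\sum_jq_j\,E\{K'(n_j+K')\}^{-1/2}\le\min\Big\{\frac1{K'},\sqrt{\frac{J}{K'(n+1)}}\Big\}\le CJ\rho .$$
Applying (13) conditionally in each interval gives
$$E(D_{\rm sub}+\lambda H)\le C(J^2/K^2+J\rho+\lambda/J+\delta_e+\lambda\delta_\tau).$$
Take $J$ to be the integer part of $\min\{(\lambda K^2)^{1/3},(\lambda/\rho)^{1/2}\}$, or 1 if that integer part is zero. This proves the upper bound in (3).

**Lower bounds.** We condition on any random seed of the design. All outcomes below are Bernoulli.

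For an integer $1\le J\le K$, put $L=\lceil4K/J\rceil$ and $M=JL$. Then $M\ge4K$ and $L\le5K/J$. Let $X=(j,l)$ be uniform on $\{1,\dots,J\}\times\{1,\dots,L\}$, with
$$\hat e=e=\frac13+\frac{l}{3L},\qquad \hat\tau=\tau=\frac j{4J}.$$
For stratum $k$, let $j_k$ and $l_k$ index the grid values nearest to $\bar\tau_k$ and $\bar e_k$. Then
$$|\tau-\bar\tau_k|\ge\frac1{8J}\ \text{ if }j\ne j_k,\qquad |e-\bar e_k|\ge\frac{|l-l_k|-1/2}{3L}\ \text{ if }l\ne l_k. \tag{14}$$
When $J=1$ the first case cannot occur, and the term $\lambda/(8J)$ is to be omitted from the minima below.

*(a) The cost of finitely many strata.* Take $\mu_0=e-(1-e)\tau$ and $\mu_1=e(1+\tau)$. Then $m_\mu(e)=e$, so (5) gives $b_k\ge4\,{\rm var}(e\mid S=k)$. The event $\{X=(j_S,l_S)\}$ has probability at most $K/M\le1/4$. By (14), every stratification satisfies
$$D_{\rm sub}+\lambda H\ge\frac34\min\Big\{\frac1{9L^2},\frac{\lambda}{8J}\Big\}.$$

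With $J=1$ this gives $cK^{-2}$. The same bound holds for $D_{\rm pop}$, since all $b_k\ge0$. If $\lambda K^2\ge1$, taking $J=\lfloor(\lambda K^2)^{1/3}\rfloor$ gives $c(\lambda/K)^{2/3}$. Otherwise $(\lambda/K)^{2/3}\le K^{-2}$.

*(b) The cost of learning.* Take $\mu_0(x)=3/8+as_x$ and $\mu_1=\mu_0+\tau$. Here the $s_x$ are independent fair signs and $a=\frac18\sqrt{K/(n+K)}$. Both means lie in $[1/4,3/4]$.

Given the pilot, the signs remain independent. Put $\theta_x=1-|E(s_x\mid\text{pilot})|$. Flipping one sign changes the law of the pilot by Kullback–Leibler divergence at most $64na^2/(3M)\le1/12$. The quantity $1-E\theta_x$ is the total variation distance between the laws of the pilot given $s_x=1$ and given $s_x=-1$. By convexity and Pinsker's inequality, $E\theta_x\ge3/4$.

Conditionally on the pilot, $s_x$ can be generated as a fresh fair sign with probability $\theta_x$ and as a fixed sign otherwise. Condition on which signs are fresh, use symmetry and Khintchine's inequality, and then apply Jensen's inequality to the Euclidean norm. This gives
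$$E\Big(\Big|h_0+\sum_xh_xs_x\Big|\ \Big|\ \text{pilot}\Big)\ge\frac1{\sqrt3}\Big(\sum_xh_x^2\theta_x^2\Big)^{1/2}$$
for any coefficients determined by the pilot. By (2), $p_kb_k$ has this form with $|h_x|\ge4a\,w_k(x)|e(x)-\bar e_k|/M$.

Keep only the cells with $j=j_k$ and $l\ne l_k$. By (14), the sum of $(e-\bar e_k)^{-2}$ over these cells is at most $9\pi^2L^2$. The Cauchy–Schwarz inequality gives
$$E(p_k|b_k|\mid\text{pilot})\ge\frac a{5L}\cdot\frac1M\sum_{j=j_k,\ l\ne l_k}w_k(x)\theta_x .$$
Each cell with $j\ne j_k$ contributes at least $w_k(x)\theta_x/(8JM)$ to $H$. Only one cell per stratum is left out. Hence
$$E(D_{\rm sub}+\lambda H)\ge\min\Big\{\frac a{5L},\frac\lambda{8J}\Big\}\frac{\sum_xE\theta_x-K}M\ge\frac12\min\Big\{\frac{J\rho}{200},\frac\lambda{8J}\Big\}.$$

With $J=1$ this gives $c\rho$. If $1\le\lambda/\rho\le K^2$, taking $J=\lfloor(\lambda/\rho)^{1/2}\rfloor$ gives $c(\lambda\rho)^{1/2}$. Outside this range, $(\lambda\rho)^{1/2}\le\max\{\rho,(\lambda/K)^{2/3}\}$.

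*(c) The cost of an inexact score.* Now let $X$ be uniform on $M$ points carrying independent fair signs $s$, with $M$ large. Take $\hat e=1/2$ and $\hat\tau=0$. Consider two families:

- If $e=1/2+\delta_es$ and $\mu_0=\mu_1=1/2+s/4$, then $D_{\rm pop}=D_{\rm sub}\ge\delta_eW$.
- If $e=\mu_0=1/2$ and $\tau=\delta_\tau s$, then $H=\delta_\tau W$.

In both,
$$W=\sum_kp_k\,{\rm var}(s\mid S=k)\ge1-\sum_k\Big|\frac1M\sum_xw_k(x)s_x\Big| .$$
The pilot visits at most $n$ points, and the other signs remain independent and fair. Thus $EW\ge1-n/M-K/\sqrt M$, which exceeds $1/2$ for large $M$.

Each term in the theorem is now a lower bound up to a constant, and hence so is their sum. ∎

**Corollary 4.** Given the stratification, the count $N_{kt}$ in arm $t$ of stratum $k$ is binomial with success probability at least $\eta p_k$. The expected absolute error of its sample mean is at most $E(N_{kt}+1)^{-1/2}\le(\eta Np_k)^{-1/2}$. Hence
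$$E\sum_kp_k|\hat\Delta_k-\Delta_k|\le2\sqrt{K/(\eta N)} .$$
Add the bounds of Theorem 3. Take $K\asymp N^{1/5}$ and $n\asymp K^3$ for the first claim, and $K\asymp N^{3/7}$ and $n\asymp K^{5/3}$ for the second. ∎

## Appendix D. Proofs of Theorem 8 and Corollary 9.

**Upper bounds.** In Case I,
$$p_k\,{\rm cov}(U,Z\mid S=k)=E\{w_k(U-c_k)Z\}-E(Z\mid S=k)\,E\{w_k(U-c_k)\}.$$
Taking $n$ large in Theorem 7 therefore shows that every law admits a $K$-stratification, based on $U$, with
$$\sum_kp_k\|{\rm cov}(U,Z\mid S=k)\|\le CK^{-(r+3)/(r+1)}. \tag{15}$$
The imbalance in stratum $k$ equals ${\rm cov}(e,Z\mid S=k)/\{\bar e_k(1-\bar e_k)\}$. So $U=e$ gives the upper bound of Theorem 8.

For Corollary 9, partition the range of $(\tau_1,\dots,\tau_q)$ into $J^q$ cubes. In each cube apply (15) with $L$ strata, $U=\mu_0/2$, and $Z$ the vector of propensities of arms $1,\dots,q$. The covariance with the remaining propensity is also controlled, since the propensities sum to one. Now
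$$\Delta_{tk}=E(\tau_t\mid T=t,S=k)+E(\mu_0\mid T=t,S=k)-E(\mu_0\mid T=0,S=k).$$
The total error is thus at most $C\{J^{-1}+L^{-(q+3)/(q+1)}\}$. Take $J\asymp\varepsilon^{-1}$ and $L\asymp\varepsilon^{-(q+1)/(q+3)}$.

**Lower bounds.** Suppose that $2K\le N\le CK$, and that points $z_1,\dots,z_N$ and vectors $\nu_1,\dots,\nu_N$ are bounded by constants and satisfy
$${\rm sign}(j-i)\,\langle\nu_i,z_j-z_i\rangle\ge\tfrac12N^{-\alpha}\qquad(i\ne j). \tag{16}$$
Rescaling the points into $[0,1]^r$ affects only constants.

Let $X$ be uniform on $\{1,\dots,N\}$, with $e_j=1/3+j/(3N)$ and $Z=z_X$. Consider a stratum with conditional probabilities $\pi_j$, and let $e_i$ be nearest to its mean propensity $\bar e$. Then
$$\langle\nu_i,{\rm cov}(e,Z\mid S)\rangle=\sum_j\pi_j(e_j-\bar e)\langle\nu_i,z_j-z_i\rangle\ge\frac{1-\pi_i}{12N^{1+\alpha}} .$$
Averaged over strata, $\pi_i$ is at most $K/N\le1/2$. Hence $B_r(K)\ge cK^{-1-\alpha}$. For $r=1$, take $z_j=j/N$ and $\nu_j=1$.

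For $r\ge2$ we use series $x=\sum_{n\ge0}x_n$ and $a=\sum_{n\ge0}a_n$ of functions of a parameter $t$, and set
$$y=\sum_{m<n}\langle a_m,x_n\rangle+\tfrac12\sum_n\langle a_n,x_n\rangle,\qquad z=(x,y),\qquad\nu=(-a,1).$$
Write $\partial f=f(t)-f(s)$ and $V=\langle\nu(s),z(t)-z(s)\rangle$. Expanding gives
$$V=\sum_{m<n}\big\{\langle\partial a_m,x_n(t)\rangle-\langle a_n(s),\partial x_m\rangle\big\}+\tfrac12\sum_n\big\{\langle\partial a_n,x_n(t)\rangle-\langle a_n(s),\partial x_n\rangle\big\}. \tag{17}$$

*Two variables.* For $t\in[0,1]$ take
$$x_n(t)=7^{-n}\cos(50^nt),\qquad a_n(t)=7^{-n}\sin(50^nt),$$
and add $10t$ to $y$. This adds $10(t-s)$ to (17).

Put $d=|t-s|>0$ and $\theta_n=50^nd$. The vector $(\partial x_n,\partial a_n)$ has length at most $7^{-n}\min(\theta_n,2)$. The $n$th diagonal term of (17) equals
$$\tfrac12\,49^{-n}\sin\{50^n(t-s)\}+\tfrac12\,\partial a_n\,\partial x_n .$$
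Since $\sum_{n>m}7^{-n}=7^{-m}/6$, it follows that
$${\rm sign}(t-s)\,V\ge10d+\sum_m49^{-m}\varphi(\theta_m),$$
where
$$\varphi(\theta)=\tfrac12\sin\theta-\tfrac14\min(\theta,2)^2-\tfrac{\sqrt2}6\min(\theta,2).$$
We have $\varphi(\theta)\ge0.19\,\theta$ for $0\le\theta\le1/4$, and $\varphi\ge-2$ everywhere.

Let $n_0$ be the first index with $\theta_{n_0}>1/4$, and put $\varrho=50/49$. Then $49^{-n_0}<4d\varrho^{n_0}$. Summing the two geometric series gives
$${\rm sign}(t-s)\,V\ge10d+9.31\,d(\varrho^{n_0}-1)-\tfrac{49}6\,d\varrho^{n_0}\ge d\varrho^{n_0}.$$
With $\alpha=\log49/\log50$, we have $\varrho^{n_0}=(50^{n_0})^{1-\alpha}\ge(4d)^{\alpha-1}$. So the right side is at least $d^\alpha/2$. Sampling at $t=j/N$ gives (16). Constant coordinates extend the example to every $r\ge2$.

*Many variables.* Let $b=r-1\ge2$. Let $t=(t_0,\dots,t_{h-1})$ range over $\{1,\dots,b\}^h$ in lexicographic order, where $N=b^h$ is the smallest power of $b$ that is at least $2K$. Let $x_n(t)\in\mathbb R^b$ have $i$th coordinate $10^{-n}{\rm sign}(t_n-i)$. Let $a_n(t)$ be $-10^{-n}$ times the $t_n$th coordinate vector.

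The $n$th diagonal term of (17) is then $100^{-n}{\rm sign}(t_n-s_n)$. Each inner product in the first sum is at most $2\cdot10^{-m-n}$ in absolute value. If $s$ and $t$ first differ at position $n_0$, all terms whose smaller index is below $n_0$ vanish. Therefore
$${\rm sign}(t_{n_0}-s_{n_0})\,V\ge100^{-n_0}\big[1-2\{(10/9)^2-1\}\big]\ge\tfrac12\,100^{-h}.$$
This is (16) with $\alpha=\log100/\log b$. ∎
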